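# Sampling Multiple Nodes in Scale-Free Networks: Sharp Query Complexity With and Without Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler learns a network by asking for the neighbors of nodes it has already seen. Ben-Eliezer, Eden, Oren and Fotakis showed experimentally that a crawler needing many uniform nodes benefits from first collecting the hubs, and benefits further if queries reveal the degrees of neighbors. We determine the best possible gain on the configuration multigraph with $n$ nodes, minimum degree at least three and power-law exponent $\tau\in(2,3)$. The crawler starts at a random node and must produce $N=o(n)$ independent uniform nodes with vanishing error per sample.

With standard queries, the optimal cost per sample has a discontinuous transition at $N_c=n^\theta/\log n$, where $\theta=(\tau-2)^2/(\tau-1)$. It is asymptotic to $h^{-1}\log(n/N^{1/(\tau-2)})$ for $N\ll N_c$ and to $h^{-1}\theta\log(n/N)$ for $N\gg N_c$, where $h$ is the entropy rate of the non-backtracking walk. With degree-revealing queries, the optimal total cost is asymptotic to $(N+1)\log\log(n/N)/|\log(\tau-2)|$, an exponential saving per sample. The lower bounds cover all adaptive algorithms, and the matching algorithms need only $n$, $\tau$ and $h$.

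## 1 Introduction

Uniformly random nodes are the input to many estimators of network statistics. When a network can only be crawled, obtaining these nodes is itself expensive. Ben-Eliezer, Eden, Oren and Fotakis [5] proposed sharing this expense among many samples. Their algorithm SampLayer greedily collects a set $L_0$ of hubs and uses it to reach the rest of the network. A variant, SampLayer+, uses queries that also report the degrees of neighbors. Both outperform random walks in experiments. The lower bound of [5] concerns random walks, and so does not say how much the hubs could save. We study this on a standard random network with hubs.

**The network.** Fix $\tau\in(2,3)$ and put
$$\beta=\tau-2,\qquad \gamma=\frac1{\tau-1},\qquad \theta=\beta^2\gamma .$$
Let $V$ be a set of $n$ nodes with prescribed degrees $d_v\ge3$ of even sum $M$, and write $H(K)=\{v:d_v\ge K\}$. We assume that, for constants $c_*,C_*>0$,
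$$|H(K)|\le C_*nK^{1-\tau}\quad(K\ge1),\qquad |H(K)|\ge c_*nK^{1-\tau}\quad(1\le K\le c_*n^\gamma). \tag{1}$$
An example is $d_i=\lceil3(n/i)^\gamma\rceil$, with one degree adjusted for parity.

The network $G$ is the *configuration model*: node $v$ has $d_v$ half-edges, and all half-edges are matched uniformly at random. Loops and parallel edges are kept. All our results concern this network. We write
$$\operatorname{vol}(S)=\sum_{v\in S}d_v,\qquad \pi(v)=\frac{d_v}M,\qquad h=\sum_v\pi(v)\log(d_v-1).$$
By (1), $h=\Theta(1)$. Logarithms are natural, and w.h.p. means with probability $1-o(1)$ as $n\to\infty$.

**Problem formulation.** Nodes receive identifiers through a uniformly random bijection. A sampler is given the identifier of a uniform seed $s$. It may query or output only *discovered* nodes, meaning the seed and the nodes listed in earlier answers. A *standard* query returns the identifiers of a node's neighbors, with multiplicity. A *degree-revealing* query also returns their degrees. Answers are stored, so each node is queried at most once.

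The *error* of a sampler with outputs $X_1,\dots,X_N$ is
$$\min\ \frac1N\sum_{i=1}^N\Pr[X_i\ne U_i].$$
The minimum is over couplings in which $U$ is uniform on $V^N$ and independent of $(G,s)$. Suppose that, given the graph and a preprocessing phase, the outputs are i.i.d. from a law that is w.h.p. $o(1)$-close to uniform. Then the error is $o(1)$. This is the kind of guarantee given in [5], and our algorithms provide it.

We say that the query complexity is *asymptotic to $Q$* if the following holds for every fixed $\varepsilon\in(0,1)$. Some sampler with at most $(1+\varepsilon)Q$ queries has error $o(1)$, and every sampler with at most $(1-\varepsilon)Q$ queries has error at least $\varepsilon-o(1)$.

### 1.1 Our Contribution

The question we address is:

> *How many samples must be requested before finding the hubs pays off, and how much is it worth to see the degrees of neighbors?*

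**A discontinuous transition.** Let $N_c=n^\theta/\log n$. We call $N$ *small* if $N/N_c\to0$, and *large* if $N/N_c\to\infty$ and $N=o(n)$. Define
$$x=\begin{cases}n/N^{1/\beta}&\text{if $N$ is small},\\ (n/N)^\theta&\text{if $N$ is large}.\end{cases}\tag{2}$$

**Theorem 1.1.** *If $N$ is small or large, the query complexity of sampling $N$ nodes with standard queries is asymptotic to $N\log x/h$.*

For example, take $\tau=5/2$ and $N=n^\alpha$. In units of $\log n/h$, a sample costs $1-2\alpha$ for $\alpha<1/6$ and $(1-\alpha)/6$ for $1/6\le\alpha<1$. At the threshold the cost drops by a factor of $4.8$.

**An exponential gain from degrees.** In the stronger model there is no such threshold.

**Theorem 1.2.** *For $1\le N=o(n)$, the query complexity of sampling $N$ nodes with degree-revealing queries is asymptotic to*
$$Q^+=\frac{(N+1)\log\log(n/N)}{\log(1/\beta)}.$$

This lower bound holds even for a sampler that knows $G$ and only has to discover its outputs. To first order, the degrees of neighbors are therefore as useful as a complete map.

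**Optimality of the greedy core.** Our standard-query algorithm starts with the procedure Generate-$L_0$ of [5]. We show that a budget $n^\theta\ll\ell\ll n$ lets it capture a constant fraction of the volume of the $\ell$ largest nodes. With budget $\ell\ll n^\theta$, no standard-query algorithm even sees a cycle, w.h.p. (Theorem 3.1). This is the source of the transition.

### 1.2 Related Work

Chierichetti et al. [8] analyzed walk-based sampling of one node. Chierichetti and Haddadan [9] proved a worst-case lower bound of $\Omega(t_{\rm mix}d_{\rm avg})$ for all algorithms, where $t_{\rm mix}$ is the mixing time and $d_{\rm avg}$ the average degree. Their bound, like the $\Omega(Nt_{\rm mix})$ bound for walks in [5], uses specially constructed graphs. The upper bound in [5] depends on parameters of the decomposition that are assessed empirically.

The closest analysis of Generate-$L_0$ is by Basu et al. [3, Theorem 4.3]. They sketch a proof that it captures the core of a Chung–Lu graph with budget $n^{1-\Theta(1/\log\log n)}$. In the configuration model, we locate the budget at which it starts to work. Avrachenkov et al. [2] also detect hubs by their repeated appearance in neighbor lists, using access to uniform nodes. Degree-guided search goes back to Adamic et al. [1].

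Ben-Hamou and Salez [6] and Berestycki et al. [7] identified $\log n/h$ as the mixing time of the non-backtracking walk, for degree sequences with maximum degree $n^{o(1)}$. We borrow their use of path weights, and the idea from [7] of completing the mixing with a spectral estimate. Our lower bound must also handle adaptive exploration and paths shared between samples.

Typical distances in scale-free configuration models are asymptotic to $2\log\log n/\log(1/\beta)$ [11, 12]. The doubly exponential degree layers and the ball-growth estimate that we use come from that literature. We show that the layers carry an almost uniform *distribution* outward at the speed of a shortest path. The expansion property we need is due to Gkantsidis, Mihail and Saberi [10], and we include a proof.

## 2 Lower Bounds for All Samplers

**Theorem 2.1.** *Let $N$ be small or large, and fix $a\in(0,1)$. A sampler with at most $aN\log x/h$ standard queries has error at least $1-a-o(1)$, even if it knows the degree sequence.*

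The proof is a compression argument. A node that has appeared once in the answers has an essentially size-biased degree. Specifying a path through it therefore takes $h$ units of information on average. A queried node that had appeared more than once almost always belongs to a fixed set of hubs, whose half-edges can be named directly. Naming such a half-edge is cheaper than naming a uniform node by about $\log x$. A sampler using fewer than $\log x/h$ queries per output would thus compress uniform nodes.

**Theorem 2.2.** *Let $1\le N=o(n)$ and fix $a\in(0,1)$. A sampler with at most $aQ^+$ queries of either kind has error at least $1-a-o(1)$, even if it knows $G$.*

Here the reason is geometric. Most targets have disjoint balls of radius nearly $\log\log(n/N)/\log(1/\beta)$, and the sampler must cross each ball. Both proofs are in Appendix A.2.

## 3 Algorithm

This section treats standard queries. The degree-revealing algorithm is in Appendix A.4.

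### 3.1 Algorithm Description

We keep the two phases of SampLayer, but replace its search of peripheral components by a short walk. The walk starts at a node that has been *seen at least twice*, if there is one. Such nodes are numerous and typically have large degree, so a random edge out of one already carries much of the required entropy.

Fix $\delta\in(0,1)$ and set
$$T=\left\lceil\frac{(1+2\delta)\log x}h\right\rceil,\qquad r=\lceil T^{1/3}\rceil,\qquad 
\ell=\begin{cases}N&\text{if $N$ is small},\\ \max\{N,\lceil\sqrt{n^\theta N\log n}\,\rceil\}&\text{if $N$ is large}.\end{cases}$$

**Structural decomposition phase.** Let $L_0$ denote the queried nodes and $L_1$ the other discovered nodes.

> **Generate-$L_0$** (from [5], counting edges with multiplicity)
> 1. Query the seed.
> 2. Until $|L_0|=\ell$ or $L_1$ is empty, query a node of $L_1$ with the most edges to $L_0$, breaking ties at random.

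Let $F$ be the set of nodes in $L_1$ with at least two edges to $L_0$. If there are none, let $F=L_1$.

**Sampling phase.** A *lazy step* stays put with probability $1/2$ and otherwise follows a uniform half-edge. A *non-backtracking step* follows a uniform half-edge other than the one of arrival.

> **Finish$(v,g,r)$**, where $g:V\to[0,1]$
>
> Starting at $v$, repeat at most $r$ times: take $r$ lazy steps, then return the current node $u$ with probability $g(u)$.

> **Sample**
> 1. Choose $v_0\in F$ uniformly. Follow a uniform half-edge of $v_0$ that does not lead to $L_0$, reaching $v_1$.
> 2. Take non-backtracking steps to $v_2,\dots,v_T$.
> 3. Return Finish$(v_T,g,r)$ with $g(u)=3/d_u$.

If a required choice is unavailable, or Finish returns nothing, we output the seed.

**Theorem 3.1.** *Run Generate-$L_0$ with any budget $\ell\ge1$.*

1. *If $\ell=o(n^\theta)$ and $w\to\infty$, then w.h.p. the revealed edges form a tree and $\ell^{1/\beta}/w\le\operatorname{vol}(L_0)\le w\ell^{1/\beta}$. The tree property and the upper bound hold for every algorithm making at most $\ell$ standard queries.*
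2. *If $\ell/n^\theta\to\infty$ and $\ell=o(n)$, then w.h.p. $\operatorname{vol}(L_0)=\Theta(n(\ell/n)^{\beta\gamma})$. This is within a constant factor of the largest volume of any $\ell$ nodes.*

### 3.2 Convergence to Uniformity

**Theorem 3.2.** *Let $N$ be small or large. Given $G$ and the decomposition phase, calls to Sample are independent and identically distributed. W.h.p. their law is $o(1)$-close to uniform in total variation.*

Theorems 3.1 and 3.2 are proved in Appendix A.3.

### 3.3 Query Complexity

**Theorem 3.3.** *For small or large $N$, the algorithm produces $N$ samples with at most $(1+2\delta+o(1))N\log x/h$ queries.*

*Proof.* The total is at most $\ell+N(T+r^2+1)$, and $r^2+1=o(T)$. If $\ell=N$, then $\ell=o(NT)$. Otherwise $N$ is large and $N<n^\theta\log n$. In that case $T=\Theta(\log n)$ and $\ell/(N\log n)=O(\sqrt{N_c/N})=o(1)$. ∎

Theorems 2.1, 3.2 and 3.3 together prove Theorem 1.1.

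## 4 Conclusions and open questions

In this model, a crawler with standard queries can afford to find the hubs once $N\gg n^\theta/\log n$. It then saves a constant factor per sample. Seeing the degrees of neighbors changes the cost per sample from logarithmic to doubly logarithmic.

Several cases remain open. We do not treat the window $N=\Theta(N_c)$. Nodes of degree one or two would create the weakly attached peripheral pieces emphasized in [5], and may change the constants. Our lower bounds also apply when loops and parallel edges are hidden from standard queries, and when the whole output tuple must be $o(1)$-close to uniform. We have not proved matching upper bounds for those two variants.

## A Appendices

### A.1 Preliminaries

Constants may depend on $\tau,c_*,C_*$ and on fixed parameters such as $\delta$. Note that $1-\gamma=\beta\gamma<1/2$, and that $\log x=\Theta(\log(n/N))$ in both cases of (2).

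By (1), the $j$th largest degree is $O((n/j)^\gamma)$, and $M=\Theta(n)$. Summation gives
$$\pi(H(K))=O(K^{-\beta}),\qquad \sum_{d_v\le K}d_v^2=O(nK^{1-\beta}),\qquad \pi(S)=O\big((|S|/n)^{\beta\gamma}\big).\tag{3}$$
The first bound is tight for $1\le K\le c_*n^\gamma$. The second gives $\sum_v\pi(v)^2=O(n^{-2\beta\gamma})$.

Suppose at most $t$ nodes are drawn in sequence, each with conditional law at most $2\pi$ pointwise. A union bound for degrees above $y$ and Markov's inequality for the others give
$$\Pr[\text{their degrees sum to more than }y]=O(ty^{-\beta}).\tag{4}$$

**Exposing the matching.** Fix the identifiers, the seed and the sampler's coins. When a node is queried, pair its free half-edges one at a time with uniformly chosen free partners. A pairing *lands* at the node of the partner. Querying a set $L$ takes between $\operatorname{vol}(L)/2$ and $\operatorname{vol}(L)$ pairings.

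Let $m\le M/4$, and let $k_m(v)$ count the landings at $v$ among the first $m$ pairings, or among all pairings if there are fewer. Each lands at $v$ with conditional probability at most $2\pi(v)$. Binomial domination gives
$$\Pr[k_m(v)\ge z]\le\big(2em\pi(v)/z\big)^z\qquad(z>0).\tag{5}$$
For $m\ge1$ and $1\le K\le c_*n^\gamma$, the same landing bound, with (1) and (3), gives
$$\mathbb E[\text{fraction of $H(K)$ discovered within $m$ pairings}]=O(mK/n).\tag{6}$$
While $v$ is unqueried and has received fewer than $d_v/2$ landings, a pairing lands there with probability at least $\pi(v)/2$. Since $m\pi(v)/4<d_v/2$, the Chernoff bound gives
$$\Pr[\text{$m$ pairings occur, $v$ is then unqueried, and }k_m(v)<m\pi(v)/4]\le e^{-m\pi(v)/16}.\tag{7}$$

**Lemma A.1** (cf. [10]). *There is a constant $\lambda<1$ such that w.h.p. $G$ is connected and all nontrivial eigenvalues of its lazy walk lie in $[0,\lambda]$.*

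*Proof.* Let $\phi$ be the binary entropy function, let $k\le M/2$, and put $u=k/M$. For $0<t\le1$, the number of sets of volume $k$ is at most $t^{-k}(1+t^3)^{M/3}$. Choosing $t^3=u/(1-u)$ makes this $e^{M\phi(u)/3}$.

If such a set has fewer than $ck$ outgoing edges, some $k'\ge(1-c)k$ of its half-edges are matched among themselves. There are at most $e^{k\phi(c)}$ choices of these half-edges. Each choice succeeds with probability
$$\binom{M/2}{k'/2}\Big/\binom M{k'}\le\binom M{k'}^{-1/2}\le(8k)^{1/4}e^{-(1-c)M\phi(u)/2}.$$
We have $M\phi(u)\ge k\log(M/k)\ge k\log2$. For a small constant $c$, the union bound is therefore at most $\sum_{1\le k\le M/2}(8k)^{1/4}(k/M)^{k/10}=o(1)$. Cheeger's inequality completes the proof. ∎

We describe the output of a procedure that may fail by a subprobability measure. Write $\|\nu\|_\pi^2=\sum_v\nu(v)^2/\pi(v)$.

**Lemma A.2.** *Suppose $G$ satisfies Lemma A.1. Let $\bar g=\sum_v\pi(v)g(v)>0$ and $\pi_g=\pi g/\bar g$. Let $\mu,\nu$ be subprobability measures. If Finish starts from $\mu$, the $\ell_1$ distance of its output from $\pi_g$ is at most*
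$$\|\mu-\nu\|_1+1-\nu(V)+\lambda^r(\|\nu\|_\pi+r)+(1-\bar g)^r.$$

*Proof.* After $r$ lazy steps, a measure $\xi$ is within $\lambda^r\|\xi\|_\pi$ of $\xi(V)\pi$ in $\ell_1$. So the measure before the first test is within $\|\mu-\nu\|_1+1-\nu(V)+\lambda^r\|\nu\|_\pi$ of $\pi$.

Suppose the measure before a test is $a\pi$ with $a\le1$. The accepted part is $a\bar g\pi_g$, and the rejected part has $\|\cdot\|_\pi$-norm at most $1$. The measure before the next test is thus within $\lambda^r$ of $a(1-\bar g)\pi$. Replace the measure by this ideal one in every round. The errors add, and the ideal output is $(1-(1-\bar g)^r)\pi_g$. ∎

For $g(v)=3/d_v$, the law $\pi_g$ is uniform and $\bar g=3n/M=\Theta(1)$.

### A.2 Missing proofs from Section 2

The next three lemmas concern arbitrary algorithms with standard queries. Write $(d)_k=d(d-1)\cdots(d-k+1)$.

**Lemma A.3.** *Suppose an algorithm is about to query an identifier $u$ with $k\ge1$ edges to queried nodes. Condition on its coins, on the answers so far, and on the nodes behind all discovered identifiers except $u$. Let $W$ be the set of all remaining nodes. Then the node behind $u$ equals $v\in W$ with probability proportional to $(d_v)_k$.*

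*Proof.* Count the identifier assignments and matchings consistent with each choice of $v$. The $k$ half-edges leading from queried nodes to $u$ can choose their partners in $(d_v)_k$ ways. The number of ways to realize the other revealed edges does not depend on $v$. Neither does the number of half-edges left to match, nor the number of assignments of the undiscovered identifiers. ∎

Call a queried node *plain* if $k=1$ when it is queried. If the algorithm makes $o(n)$ queries, two applications of (3) give $\pi(W)=1-o(1)$, uniformly. Hence at every plain query,
$$\Pr[\text{the node is }v\mid\text{coins and earlier answers}]\le(1+o(1))\pi(v).\tag{8}$$

**Lemma A.4.** *Suppose an algorithm makes at most $q=o(n^\theta)$ queries, where $q\ge1$, and let $y/q^{1/\beta}\to\infty$. W.h.p. the queried volume is at most $y$, the revealed edges form a tree, and every queried node except the seed is plain.*

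*Proof.* By decreasing $y$, we may assume $y=o(n^{\beta\gamma})$. By (4) and (8), the plain nodes have volume at most $y/2$ w.h.p. Also $d_s\le y/2$ w.h.p., since $\mathbb Ed_s=O(1)$. Among the first $y$ pairings, the probability that one lands at the seed or two land at the same node is $O(y/n+y^2n^{-2\beta\gamma})=o(1)$.

Exclude these three bad events and argue by induction. If all queries after the first have so far been plain, at most $y$ pairings have occurred, and each discovered a new node. The next query is then plain too. ∎

**Lemma A.5.** *Suppose an algorithm makes at most $q=o(n)$ queries. Put $p=(q/n)^{\beta\gamma}$ and fix $\delta\in(0,1/2)$. Let $Z$ be the set of queried nodes, other than the seed, that are not plain and have degree below $K=p^{-1+2\delta}$. W.h.p. $|Z|\le qp^{\delta(1-\beta)/2}$.*

*Proof.* Put $K'=p^{-1+\delta}$, and let $E$ be the event that at most half of $H(K')$ is ever discovered. There are $O(np)$ pairings by (3), so (6) gives $\Pr[E]=1-o(1)$.

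Consider a query with $k\ge2$, conditioned as in Lemma A.3. The ratio $(d)_k/(d)_2$ is nondecreasing in $d$, so the probability of a degree below $K$ is largest when $k=2$. If $W$ contains at least half of $H(K')$, this probability is at most
$$\frac{\sum_{d_v<K}d_v^2}{\sum_{v\in W\cap H(K')}(d_v)_2}=O\big((K/K')^{1-\beta}\big)=O(p^{\delta(1-\beta)}).$$
The condition on $W$ is determined by the conditioning, and on $E$ it holds at every query. Thus $\mathbb E[|Z|\mathbf 1_E]=O(qp^{\delta(1-\beta)})$. Apply Markov's inequality. ∎

**Proof of Theorem 2.1.** Put $q=\lfloor aN\log x/h\rfloor$ and fix $\delta\in(0,1/3)$. Let $L$ be the queried set, which we may assume contains $s$.

*Step 1: properties of the exploration.* If $N$ is small, put $H=Z=\varnothing$ and apply Lemma A.4 with $y=q^{1/\beta}\log n$. If $N$ is large, take $p,K,Z$ from Lemma A.5 and put $H=H(K)$. In that case $p^\beta=x^{-1+o(1)}$, and $\operatorname{vol}(H\cup L)=O(np^{\beta(1-2\delta)})$ by (3). In both cases, w.h.p.,
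$$\operatorname{vol}(H\cup L)\le nx^{-1+3\delta},\qquad |Z|=o(N),\qquad\text{all nodes of $L\setminus(H\cup Z\cup\{s\})$ are plain}.\tag{9}$$

By (8) and (3), the value $\log(d_v-1)$ at a plain query has conditional mean at most $h+o(1)$ and bounded conditional second moment. Chebyshev's inequality for the associated martingale gives, w.h.p.,
$$\sum_{v\text{ plain}}\log(d_v-1)\le(a+o(1))N\log x.\tag{10}$$

*Step 2: a distribution on tuples.* We define a probability measure $\rho$ on $V^N$ that depends only on $(G,s)$. First choose a set $Z'$ by including each node independently with probability $N/n$, and put $A=H\cup Z'\cup\{s\}$. For each $i=1,\dots,N$, toss a fair coin.

- On heads, output a uniform node.
- On tails, choose $m\ge0$ with probability $1/((m+1)(m+2))$. From a uniform half-edge of $A$, take a non-backtracking walk of $m+1$ edges. Output its endpoint and add its $m$ interior nodes to $A$.

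*Step 3: the outputs are likely under $\rho$.* Fix any coupling with $U$, assume (9) and (10), and let $I=\{i:X_i=U_i\ne s\}$. The *parent* of a discovered node other than $s$ is the node whose answer first listed it.

Here is one way for the procedure to output $U$. It chooses $Z'=Z$ and uses heads for $i\notin I$. For $i\in I$, follow parents from $U_i$ to its first strict ancestor in the current set $A$. The procedure uses tails and traverses this path in reverse. Let $m_i$ be the number of interior nodes of the path.

All interior nodes are queried and lie outside the current $A$. They are therefore plain, and none is used twice. So $\sum_{i\in I}m_i\le q$, and by concavity
$$\sum_{i\in I}\log\big((m_i+1)(m_i+2)\big)\le2N\log(q/N+2)=o(N\log x).$$
Moreover, $A\subseteq H\cup L$ throughout, and
$$\Pr[Z'=Z]\ge(N/n)^{|Z|}e^{-2N}=e^{-o(N\log x)}.$$
Given its length, a path is followed with probability at least $\operatorname{vol}(A)^{-1}\prod(d_v-1)^{-1}$, where the product is over its interior. Multiplying these bounds and using (9) and (10),
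$$\log\big(n^N\rho(U)\big)\ge(1-3\delta)|I|\log x-(a+o(1))N\log x.$$

*Step 4: conclusion.* Since $U$ is uniform and independent of $(G,s)$, we have $\mathbb E[n^N\rho(U)]=1$. By Markov's inequality, the left side above is w.h.p. at most $\delta N\log x$. Hence w.h.p.
$$\frac{|I|}N\le\frac{a+\delta}{1-3\delta}+o(1).$$
The expected fraction of indices with $U_i=s$ is $1/n$. As $\delta$ is arbitrary, the error is at least $1-a-o(1)$. ∎

**Proof of Theorem 2.2.** Put $\Lambda=\log\log(n/N)$. Fix $a'\in(a,1)$, and choose $b\in(0,\beta)$ with $a'\log(1/b)<\log(1/\beta)$. Let
$$R=\lceil a'\Lambda/\log(1/\beta)\rceil,\qquad y_j=\Lambda^{b^{-j}},\qquad y=y_R=(n/N)^{o(1)}.$$

Expose the ball around a uniform node level by level. Its center has degree at most $y_0$ w.h.p. Suppose the ball of radius $j$ has volume at most $y_j$. By (4), the next ball has volume above $y_{j+1}$ with probability $O(y_jy_{j+1}^{-\beta})=O(y_j^{1-\beta/b})$. These bounds sum to $o(1)$. So the ball of radius $R$ is w.h.p. *light*, meaning that its volume is at most $y$.

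For two independent uniform centers, the probability that their balls are both light and intersect is $O(y^2/n)$. Indeed, after the first ball is exposed, either the second center lies in it, or one of at most $y$ new pairings must land in it.

Call one of $s,U_1,\dots,U_N$ *isolated* if its ball is light and meets none of the other light balls. Each is isolated with probability $1-o(1)-O(Ny^2/n)=1-o(1)$.

Suppose $s$ is isolated, and $j\ge1$ isolated targets satisfy $X_i=U_i$. Each is joined to $s$ by a path whose nodes, except possibly the last, were queried. Each of the $j+1$ disjoint balls thus contains at least $R$ queried nodes. Hence $(j+1)R\le aQ^+$, which implies $j\le(a/a')N$. The error is therefore at least $1-a/a'-o(1)$. Let $a'$ tend to $1$. ∎

### A.3 Missing proofs from Section 3

**Lemma A.6.** *If $1\le y=o(\sqrt n)$ and $t/y^\beta\to\infty$, then w.h.p. Generate-$L_0$ with budget $t$ queries volume at least $y$.*

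*Proof.* Let $B$ be the event that it does not. Let $E$ be the event that $G$ is connected and at most half of $H(y)$ is discovered in the first $y$ pairings. By Lemma A.1 and (6), $\Pr[E]=1-o(1)$.

Apply Lemma A.3 to query $i\ge2$. Since $(d)_k/d$ is nondecreasing, the queried node has degree at least $y$ with conditional probability at least $\pi(W\cap H(y))$. This is $\Omega(y^{-\beta})$ whenever $W$ contains half of $H(y)$.

On $B\cap E$, query $i$ occurs, the volume before it is below $y$, and $W$ contains half of $H(y)$. These three conditions are determined by the conditioning in Lemma A.3. So the volume first reaches $y$ at query $i$ with probability $\Omega(y^{-\beta})\Pr[B\cap E]$. These events are disjoint for $i=2,\dots,t$, and hence $\Pr[B\cap E]=O(y^\beta/t)=o(1)$. ∎

**Proof of Theorem 3.1.** Part 1 follows from Lemmas A.4 and A.6. In part 2, the upper bound holds for any $\ell$ nodes by (3), so we prove the lower bound.

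Choose integers $m_0$ such that $m_0/n^{\beta\gamma}\to\infty$, slowly enough that $m_0^\beta=o(\ell)$ and $m_0=o(\sqrt n)$. By Lemma A.6, w.h.p. at least $m_0$ pairings occur in the first $\ell/3$ queries.

Put $m^*=c_1n(\ell/n)^{\beta\gamma}$, with $c_1>0$ to be chosen. For $m=m_0,2m_0,4m_0,\dots$ with $m\le m^*$, let *epoch $m$* consist of the queries that begin when the number of pairings lies in $[m,2m)$. Set
$$K=c_0\min\{n^\gamma,(n/m)^{1/\beta}\},\qquad z=\frac{mK}{4M}.$$
By (1), we can fix $c_0\le c_*$ so small that $\operatorname{vol}(H(K))\ge10m$. We have
$$z=\Theta\big(\min\{m/n^{\beta\gamma},\,(n/m)^{1/\beta-1}\}\big).$$
Over the epochs, each term in this minimum is a geometric sequence whose smallest value tends to infinity. Thus $\min_mz\to\infty$ and $\sum_me^{-z/4}=o(1)$.

*The greedy rule always finds a count of at least $z$.* By Markov's inequality, with probability at least $1-2e^{-z/4}$, the nodes of $H(K)$ for which the event in (7) occurs carry at most half its volume. W.h.p. this holds in all epochs. Before any query of epoch $m$, the queried volume is below $4m<\operatorname{vol}(H(K))/2$. So some unqueried node has at least $z$ edges to $L_0$. The node $v$ chosen by the greedy rule therefore satisfies $k_{2m}(v)\ge z$.

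*Few low-degree nodes reach this count.* If $d_v<K/96$, then (5) and $z\ge2$ give
$$\Pr[k_{2m}(v)\ge z]\le(16ed_v/K)^z\le2^{-z}(96d_v/K)^2.$$
By (3), the expected number of such nodes is $O(2^{-z}nK^{-1-\beta})$.

*Few high-degree nodes fit in an epoch.* The epoch contains at most $384m/K+1=O(nK^{-1-\beta})$ queries of degree at least $K/96$.

Finally,
$$\sum_m nK^{-1-\beta}=O\big(\log n+n(m^*/n)^{1/(\beta\gamma)}\big)=O\big(\log n+c_1^{1/(\beta\gamma)}\ell\big),$$
with a constant independent of $c_1$. For small $c_1$, all epochs together contain at most $\ell/3$ queries w.h.p. Since $G$ is connected w.h.p., all $\ell$ queries are made. They produce at least $m^*$ pairings, so $\operatorname{vol}(L_0)\ge m^*$. ∎

We next show that the first half-edge used by Sample is well spread. A half-edge is *free* if it is unpaired at the end of the decomposition phase.

**Lemma A.7.** *W.h.p. the law of the first half-edge in Sample dominates a measure $\mu$ of mass $1-o(1)$ with $\max\mu\le x^{1+\delta}/n$. The measure is supported on free half-edges of $L_1$ and is determined by the exposure during the decomposition phase.*

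*Proof.* Let $N$ be small. By Theorem 3.1, w.h.p. the revealed graph is a tree, so $F=L_1$, and
$$|F|=\operatorname{vol}(L_0)-2(|L_0|-1)\ge\operatorname{vol}(L_0)/3\ge N^{1/\beta}/(3\log n).$$
Every node of $F$ has a free half-edge, and $1/|F|\le x^{1+\delta}/n$. We take $\mu$ to be the law itself.

Now let $N$ be large and put $p=(\ell/n)^{\beta\gamma}$, so that $p^{-\beta}\le x$. The number of pairings is $O(np)$, and w.h.p. it is $\Omega(np)$. Put $K^+=p^{-1}\log(1/p)$. By (7) and Markov's inequality, w.h.p. all but an $o(1)$ fraction of $H(K^+)$ is queried or has two edges to $L_0$. Since $\ell=np^{(1+\beta)/\beta}=o(|H(K^+)|)$, we get
$$|F|=\Omega\big(np^{1+\beta}/\log^2(1/p)\big).$$

Put $\eta=\beta\delta/2$ and $K^-=p^{-1+\eta}$. By (5) and (3), the expected number of nodes of degree below $K^-$ with at least two landings is $O(np^{1+\beta+\eta(1-\beta)})$. By (5), the expected number of nodes with $d_v\ge K^-$ and at least $d_v/2$ landings is at most $n2^{-K^-}$. W.h.p. both counts are $o(|F|)$.

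Discard these nodes to obtain $\mu$. Every remaining node of $F$ has at least $K^-/2$ free half-edges, so
$$\max\mu\le\frac2{|F|K^-}=O\!\left(\frac{p^{-\beta-\eta}\log^2(1/p)}n\right)\le\frac{x^{1+\delta}}n.\qquad∎$$

**Proof of Theorem 3.2.** Independence holds because each call uses fresh coins. Condition on a decomposition satisfying Lemma A.7. The free half-edges are then matched uniformly. Put $D=L_0\cup L_1$ and $\Delta=T^{2/\beta}$. Two applications of (3) give $\pi(D)=O((\ell/n)^{\beta^2\gamma^2})=o(1/T)$.

Call a walk *good* if $v_1,\dots,v_T$ are distinct, lie outside $D$, have degree at most $\Delta$, and satisfy
$$\prod_{i=1}^{T-1}(d_{v_i}-1)\ge x^{1+\delta}.$$
Given $G$, let $\nu(v)$ be the mass of the good walks that start from $\mu$ and end at $v$.

*The mass of $\nu$.* Expose the matching along the walk by rejection sampling, proposing each partner uniformly from all $M$ half-edges. A proposal at an unvisited node outside $D$ is always accepted. So it suffices to check that $T$ independent draws from $\pi$ form a good sequence w.h.p. The first three conditions fail with probability at most
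$$T\pi(D)+O(T\Delta^{-\beta})+T^2\Delta/M=o(1).$$
The product condition holds w.h.p. by Chebyshev's inequality and the choice of $T$. Hence $\mathbb E\,\nu(V)=1-o(1)$.

*The norm of $\nu$.* The quantity $\mathbb E\sum_v\nu(v)^2$ is the probability that two walks from $\mu$, independent given $G$, are both good and have the same endpoint. Expose the first walk and suppose it is good. There are two cases for the second.

If it makes no new pairing, it must start at the same half-edge, since the first walk paired no other free half-edge of $D$. It must then repeat the entire path. This has probability at most $\max\mu\cdot\prod_{i=1}^{T-1}(d_{v_i}-1)^{-1}\le1/n$.

Otherwise consider its last new pairing. After this pairing the walk either stops at $v_T$ or follows an exposed edge. Since the walk is good, such an edge must belong to the first walk. Either way, the pairing lands in $\{v_1,\dots,v_T\}$. The probability that any of its at most $T$ pairings does so is at most $2T^2\Delta/M$.

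Therefore $\mathbb E\|\nu\|_\pi^2\le M/n+2T^2\Delta=T^{O(1)}$. It follows that w.h.p. $\nu(V)=1-o(1)$ and $\lambda^r\|\nu\|_\pi=o(1)$. The law of $v_T$ dominates $\nu$, so Lemmas A.1 and A.2 complete the proof. ∎

### A.4 The degree-revealing algorithm

Let $1\le N=o(n)$. Fix $b\in(\beta,1)$ and $\kappa\in(1/2,\gamma)$, and put
$$\Lambda=\log\log(n/N),\qquad r=\lceil\Lambda^{1/3}\rceil,\qquad K_i=n^{\kappa b^i}.$$
Let $J$ be the last index with $K_J\ge\log\Lambda$. Define the layers $B_0=H(K_0)$ and $B_i=H(K_i)\setminus H(K_{i-1})$ for $1\le i\le J$. Let $\pi_i$ be $\pi$ conditioned on $B_i$.

Since $K_{i-1}/K_i\to\infty$ uniformly, $\pi(B_i)=\Theta(K_i^{-\beta})$. In particular, $\pi(B_J)=\Omega(1/\log\Lambda)$. To *move to* a layer means to follow a uniform edge from the current node into that layer, failing if there is none. A move takes one degree-revealing query.

> **Ascend** (run once)
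> 1. Run Finish$(s,\mathbf 1_{B_J},r)$.
> 2. Move to $B_{J-1},\dots,B_0$ in turn, and query the node reached.
> 3. Store this node and its neighbors in $B_0$, with their degrees.

> **Descend** (run for each sample)
> 1. Choose a stored node with probability proportional to its degree.
> 2. Move to $B_1,\dots,B_J$ in turn.
> 3. Run Finish from the node reached, with $g(u)=3/d_u$ and parameter $r$.

On failure we output the seed.

**Lemma A.8.** *Let $\{j,j'\}=\{i,i+1\}$. A move to $B_{j'}$ carries $\pi_j$ to a measure whose expected $\ell_1$ distance from $\pi_{j'}$ is $O(K_i^{-(b-\beta)/2})$.*

*Proof.* Write $S=B_j$ and $S'=B_{j'}$. Let $e(v,S')$ count the edges from $v$ to $S'$, and put $\bar e=\operatorname{vol}(S)\operatorname{vol}(S')/(M-1)$. The move carries the measure $\xi(v)=e(v,S')/\bar e$ on $S$ exactly to the measure $\xi'(u)=e(u,S)/\bar e$ on $S'$. A move does not increase $\ell_1$ distances, so it suffices to bound $\|\xi-\pi_j\|_1+\|\xi'-\pi_{j'}\|_1$.

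Put $\sigma=\operatorname{vol}(S')$. The count $e(v,S')$ has mean $d_v\sigma/(M-1)=\bar e\pi_j(v)$. Two given half-edges of $v$ both enter $S'$ with probability
$$\frac{\sigma(\sigma-1)}{(M-1)(M-3)}\le\frac{\sigma^2}{(M-1)^2},$$
because $2\sigma\le M-1$. So the variance of $e(v,S')$ is at most its mean, and
$$\mathbb E\|\xi-\pi_j\|_1\le\Big(\pi(S')\min_{v\in S}d_v\Big)^{-1/2}.$$
The same holds with $S$ and $S'$ exchanged. The two products in parentheses are $\Omega(K_i^{b-\beta})$ and $\Omega(K_i^{1-b\beta})$, in some order. Since $1-b\beta>b-\beta$, the claim follows. ∎

**Proof of Theorem 1.2.** The lower bound is Theorem 2.2, so we analyze the algorithm.

*Correctness.* The errors in Lemma A.8 sum to $O((\log\Lambda)^{-(b-\beta)/2})=o(1)$. W.h.p., therefore, the upward moves carry $\pi_J$ to within $o(1)$ of $\pi_0$, and the downward moves carry $\pi_0$ to within $o(1)$ of $\pi_J$.

The set $B_0$ is a clique w.h.p. Indeed, for distinct $u,v\in B_0$, exposing the edges of $u$ takes at least $K_0/2$ pairings. Until one lands at $v$, each does so with probability at least $K_0/M$. The two nodes are thus nonadjacent with probability at most $\exp(-K_0^2/(2M))=o(n^{-2})$.

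The uniform law of the seed has $\|\cdot\|_\pi$-norm $O(1)$, and $r\pi(B_J)\to\infty$. By Lemma A.2, the first step of Ascend gives a law within $o(1)$ of $\pi_J$. So Ascend succeeds w.h.p. and stores all of $B_0$.

Each call to Descend then starts exactly from $\pi_0$ and reaches a law within $o(1)$ of $\pi_J$. Since $\|\pi_J\|_\pi^2=1/\pi(B_J)=O(\log\Lambda)$, Lemma A.2 shows that its output is $o(1)$-close to uniform. The calls are independent given $G$ and the stored set.

*Query complexity.* Ascend makes at most $\log\log n/\log(1/b)+O(r^2)$ queries. The layers with $K_i\ge n/N$ contain at most $|H(n/N)|=o(N)$ nodes in total, and each node is queried at most once. There are at most $\Lambda/\log(1/b)+1$ other layers. The total number of queries is therefore at most
$$\frac{\log\log n+N\Lambda}{\log(1/b)}+O(Nr^2).$$
If $N\le\sqrt n$, then $\log\log n\le\Lambda+\log2$. Otherwise $\log\log n=o(N)$. In both cases the total is at most $(1+o(1))(N+1)\Lambda/\log(1/b)$. Taking $b$ close to $\beta$ proves the theorem. ∎
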